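\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,fullpage,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Counting the Outsiders: Sharper Bounds on Committee\\ Stability for a Given Number of Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters strictly rank $m$ alternatives and a committee of $k$ is chosen ($1\le k<m$), some voters may prefer one outsider to the entire committee. Let $\alpha^*(m,k)$ be the fraction of voters that the strongest outsider attracts against the best committee, in the worst election. Zilberstein, Martins and Berker proved that $\alpha^*\le\min_{0\le t\le k}\frac{m-t}{(t+1)(k-t+1)}$, and hence that $\alpha^*<\frac{2}{k+1}$ when $k+1\ge 8m/9$.

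We replace the factor $\frac{m-t}{t+1}$ by the harmonic sum $\frac1{t+1}+\dots+\frac1m$, using a deterministic polynomial-time algorithm. The bound is strictly better whenever $m\ge k+2$. For each $c>1$ it gives $\alpha^*<\frac{c}{k+1}$ once $k+1\ge ce^{1-c}m$, so the required share of seats decays exponentially in $c$ instead of like $4/c$. For $c=2$, the share drops from $8/9$ to $2/e$. A second argument gives $1/\alpha^*\ge 3(k+1)-2m$. Together with a new construction and the known $O(1/k)$ method, these bounds show that $\alpha^*-\frac1{k+1}$ lies between $\frac15$ and $5$ times $\frac1{k+1}-\frac1m$, for all $m>k\ge1$. We also determine $\alpha^*$ exactly when $m=k+2$ is odd.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many collective decisions produce a shortlist. A panel picks applicants to interview, a town elects a council, and a suite of benchmarks selects the models worth deploying. Such a list is hard to defend if many participants can point to one omitted option that each of them likes better than everything on it.

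We study this objection in elections where voters rank $m$ \emph{alternatives} and $k$ of them form a \emph{committee}. The committee is \emph{$\alpha$-undominated} if no outsider is preferred to all of its members by an $\alpha$ fraction of the voters or more. Cyclic preferences can force substantial opposition even when few alternatives are left out, as Table~\ref{tab:example} shows. We write $\alpha^*(m,k)$ for the threshold above which an $\alpha$-undominated committee always exists.

\begin{table}[ht]
\centering
\caption{The top two choices of ten voters over five alternatives. Whichever two alternatives are omitted, one of them is preferred to the whole committee by at least three voters. By Proposition~\ref{prop:exact}, no election with $m=5$ and $k=3$ forces a larger fraction.}
\label{tab:example}
\begin{tabular}{cccccccccc}
$\succ_1$&$\succ_2$&$\succ_3$&$\succ_4$&$\succ_5$&$\succ_6$&$\succ_7$&$\succ_8$&$\succ_9$&$\succ_{10}$\\\hline
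$c_1$&$c_1$&$c_2$&$c_2$&$c_3$&$c_3$&$c_4$&$c_4$&$c_5$&$c_5$\\
$c_2$&$c_3$&$c_3$&$c_4$&$c_4$&$c_5$&$c_5$&$c_1$&$c_1$&$c_2$
\end{tabular}
\end{table}

The threshold is at least $1/(k+1)$ \cite{ZMB} and at most $4.910\ldots/k$ \cite{SNL,CRW}. Charikar et al.~\cite{CLRVW} conjectured that it never exceeds $2/(k+1)$. Zilberstein, Martins and Berker \cite[Theorem~3]{ZMB} brought the number of alternatives into the analysis and proved that
\begin{equation}\label{eq:old}
\alpha^*(m,k)\le\min_{t\in\{0,\dots,k\}}\frac{m-t}{(t+1)(k-t+1)}.
\end{equation}
For $c>1$, this yields $\alpha^*<c/(k+1)$ when $k+1\ge\frac{4c}{(c+1)^2}m$, which confirms the conjecture for $k+1\ge8m/9$. A counterexample to the unrestricted conjecture, with $k=3$, was announced in November 2026 (see \cite{Epoch,KK}). How, then, does the achievable stability depend on the share of alternatives that receive a seat?

\paragraph{Our contributions}
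All of our results concern strict rankings, any number of voters, and $1\le k<m$. With $H_j$ denoting the $j$th harmonic number, our main bound (Theorem~\ref{thm:harmonic}) is
\[
\alpha^*(m,k)\le\min_{t\in\{0,\dots,k\}}\frac{H_m-H_t}{k-t+1}.
\]
It is strictly smaller than \eqref{eq:old} unless $m=k+1$, where both are exact. For $c>1$ it gives $\alpha^*<c/(k+1)$ whenever $k+1\ge ce^{1-c}m$, and a committee meeting this threshold can be found in polynomial time (Corollary~\ref{cor:regime}). In particular, $2/(k+1)$ is achievable for $k+1\ge 2m/e\approx0.736m$. The bound beats $4.910\ldots/k$ for $k+1\ge0.099m$, where the corresponding condition in \cite{ZMB} is $k+1\ge0.563m$.

When almost all alternatives are seated, a different method does better. We prove that $1/\alpha^*\ge3(k+1)-2m$ (Theorem~\ref{thm:large}). As $k/m\to1$, this determines the excess of $\alpha^*$ over $1/(k+1)$ within a factor of $2+o(1)$, whereas \eqref{eq:old} overestimates it by an unbounded factor when $m\ge k+2$. For the opposite range, a small refinement of the known recursive argument gives $\alpha^*\le\frac{4.910\ldots}{k+1}-\frac1m$ (Proposition~\ref{prop:general}).

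Combining these upper bounds with a construction that generalizes Table~\ref{tab:example}, we obtain the order of the excess for all parameters at once (Theorem~\ref{thm:order}):
\[
\frac15\left(\frac1{k+1}-\frac1m\right)\le\alpha^*(m,k)-\frac1{k+1}\le5\left(\frac1{k+1}-\frac1m\right).
\]
The construction is exactly optimal when $m=k+2$ is odd (Proposition~\ref{prop:exact}).

\section{Related work}\label{sec:related}

\paragraph{Bounds that depend only on the committee size}
Elkind, Lang and Saffidine~\cite{ELS} studied the case $\alpha=1/2$ under the name \emph{Condorcet winning sets}, and Aziz et al.~\cite{AEFLS} studied thresholds near $1/k$ as \emph{local stability}. The upper bound $16/k$ of Jiang, Munagala and Wang~\cite{JMW} was lowered to $9.8217/k$ by Charikar et al.~\cite{CLRVW}. The equilibrium method of Song, Nguyen and Lin~\cite{SNL} leads to $4.910\ldots/k$, as explained in \cite{CRW}. It also gives $\min_{x\in[0,1]}(1-x+x^k)$, which is stronger for small $k$ and shows that five members suffice for $\alpha=1/2$. Proposition~\ref{prop:general} follows this line of proof and adds only a count of repeated samples. Theorems~\ref{thm:harmonic} and~\ref{thm:large} use no equilibrium argument.

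\paragraph{Bounds for elections of limited size}
The closest work is \cite{ZMB}. Its proof of \eqref{eq:old} chooses $t$ members by averaging and then seats every remaining strong challenger. We keep the first step and change the second. The same paper computes or brackets $\alpha^*$ for $m\le8$ by integer programming. Karabekyan and Karpov~\cite{KK} treat committees of four in small electorates and review certificates for small $m$. Our formulas are aimed at large parameters and do not supersede those results.

\paragraph{Techniques from combinatorics}
Random choice followed by repair is the alteration method \cite{AS}. Harmonic potentials are a standard tool for processes in which a count drops by a random amount \cite{KUW}. Our graph lemma uses the observation, associated with Lov\'asz~\cite{Lovasz}, that a maximum cut leaves each vertex with at most half of its degree on its own side. The quadratic count behind Proposition~\ref{prop:exact} is a version of the familiar argument that tournaments have fractional domination number below two (see \cite{ABKKW}).

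\section{Preliminaries}\label{sec:prelim}

An election has a set $C$ of $m$ alternatives and a finite nonempty set of voters. Voter $i$ holds a strict ranking $\succ_i$ of $C$. We write $a\succ_iW$ if $a\succ_iw$ for every $w\in W$. The symbols $\Pr_i$ and $\E_i$ refer to a uniformly random voter. The \emph{support} of $a$ against $W\subseteq C$ is
\[
P(a,W)=\Pr\nolimits_i[a\succ_iW].
\]
Thus $P(a,W)=0$ for $a\in W$, and $P(a,\emptyset)=1$. Enlarging $W$ never increases a support.

\begin{definition}
For $\alpha>0$, a set $W\subseteq C$ is $\alpha$-undominated if $P(a,W)<\alpha$ for all $a\in C$. For $1\le k<m$,
\[
\alpha^*=\alpha^*(m,k)=\max_{\text{elections on }C}\ \min_{|W|=k}\ \max_{a\in C}P(a,W).
\]
\end{definition}

The outer maximum is attained, as noted in \cite{ZMB}. Indeed, the objective is a continuous piecewise linear function of the distribution of rankings, with rational coefficients, so it has a rational maximizer. Throughout, we abbreviate
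\[
K=k+1,\qquad q=m-K\ge0,\qquad H_j=\sum_{r=1}^j\frac1r\quad(H_0=0).
\]
The next lemma converts bounds on the size of undominated sets into bounds on $\alpha^*$. (Proposition~\ref{prop:lower} shows that $\alpha^*>0$.)

\begin{lemma}\label{lem:convert}
There is an election on $m$ alternatives in which every $\alpha^*$-undominated set has at least $K$ members.
\end{lemma}
\begin{proof}
In an election attaining the maximum, no set of size $k$ is $\alpha^*$-undominated. No smaller set is either, since supersets of undominated sets are undominated.
\end{proof}

\section{Stability as a function of $m$ and $k$}\label{sec:bounds}

We begin with a family of hard elections, then prove the upper bounds, and finally compare the two. The three propositions of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Lower bounds}

The election in Table~\ref{tab:example} forces a committee to seat all but one alternative of a block. Placing $b$ blocks of size $2h+1$ side by side gives the following.

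\begin{proposition}[Lower bound]\label{prop:lower}
Let $b\ge0$ and $h\ge1$ be integers with $b\le q$ and $2hb\le K$. Then
\[
\alpha^*\ge\left(K-\frac{bh}{h+1}\right)^{-1}.
\]
\end{proposition}

The case $b=0$ is the bound $\alpha^*\ge1/K$ from \cite{ZMB}.

\subsection{A harmonic upper bound}

Seating one strong challenger can weaken many others, so we seat challengers one at a time. An alternative that has ceased to be strong never becomes strong again. We can therefore measure each voter's progress by the number of strong challengers that she still prefers to the committee.

\begin{theorem}[Harmonic upper bound]\label{thm:harmonic}
For every $\alpha>0$ and $t\in\{0,\dots,m\}$, every election on $m$ alternatives has an $\alpha$-undominated set of size at most $t+(H_m-H_t)/\alpha$. Given the list of rankings and a rational $\alpha$, such a set can be found deterministically in polynomial time. Consequently, for all $1\le k<m$,
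\[
\alpha^*(m,k)\le\min_{t\in\{0,\dots,k\}}\frac{H_m-H_t}{k-t+1}.
\]
\end{theorem}

\begin{proof}
For $W\subseteq C$, define
\[
B(W)=\{a\in C\mid P(a,W)\ge\alpha\},\qquad
n_i(W)=|\{a\in B(W)\mid a\succ_iW\}|,\qquad
\Psi(W)=\E_i\,H_{n_i(W)}.
\]
The set $W$ is $\alpha$-undominated exactly when $B(W)$ is empty.

\emph{Each new member lowers $\Psi$ by $\alpha$.}
Suppose that $B(W)\ne\emptyset$. Fix a voter $i$, put $r=n_i(W)$, and let $a_1\succ_i\dots\succ_ia_r$ be the elements of $B(W)$ that she prefers to $W$. For every $a$ we have $B(W\cup\{a\})\subseteq B(W)$. Hence $n_i(W\cup\{a\})\le r$ for every $a$, and $n_i(W\cup\{a_j\})\le j-1$ for $1\le j\le r$. It follows that
\[
\sum_{a\in B(W)}\bigl(H_{n_i(W)}-H_{n_i(W\cup\{a\})}\bigr)
\ge\sum_{j=1}^r(H_r-H_{j-1})
=\sum_{j=1}^r\sum_{l=j}^r\frac1l=r.
\]
Averaging over voters gives
\[
\sum_{a\in B(W)}\bigl(\Psi(W)-\Psi(W\cup\{a\})\bigr)
\ge\E_i\,n_i(W)=\sum_{a\in B(W)}P(a,W)\ge\alpha|B(W)|.
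\]
So some $a\in B(W)$ satisfies $\Psi(W\cup\{a\})\le\Psi(W)-\alpha$. Since $\Psi\ge0$, repeating this step extends any set $R$ to an $\alpha$-undominated set with at most $\Psi(R)/\alpha$ further members.

\emph{Choosing the first $t$ members.}
Let $\ell_i(R)=|\{a\in C\mid a\succ_iR\}|$, so that $\Psi(R)\le\E_i\,H_{\ell_i(R)}$. List $C$ in uniformly random order, and let $R$ consist of the first $t$ entries. Fix a voter $i$, and call an entry a \emph{record} if she prefers it to all earlier entries. The $j$th entry is a record with probability $1/j$, so the expected number of records after position $t$ is $H_m-H_t$.

Now condition on $R$. The records after position $t$ are exactly the records of the subsequence formed by the $\ell_i(R)$ alternatives that $i$ prefers to $R$. That subsequence is in uniformly random order, so it has $H_{\ell_i(R)}$ records in expectation. Therefore $\E_R\,H_{\ell_i(R)}=H_m-H_t$ for every $i$. Some $R$ of size $t$ thus has $\Psi(R)\le\E_i\,H_{\ell_i(R)}\le H_m-H_t$, which proves the size bound.

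\emph{Computation.}
The extension step needs at most $m^2+1$ evaluations of $\Psi$. The set $R$ can be found by the method of conditional expectations. If its first $u$ entries form $R_0$, then the conditional expectation of $H_{\ell_i(R)}$ equals
\[
\sum_{j=1}^{\ell_i(R_0)}\frac1j\binom{m-u-j}{t-u}\Big/\binom{m-u}{t-u},
\]
which can be computed exactly in polynomial time.

Finally, applying the size bound to the election of Lemma~\ref{lem:convert} gives $K\le t+(H_m-H_t)/\alpha^*$. For $t\le k$, this rearranges to the stated inequality.
\end{proof}

The sum $H_m-H_t$ has $m-t$ terms, the largest of which is $1/(t+1)$. Replacing every term by the largest recovers \eqref{eq:old}. When $m\ge k+2$ there are at least two terms for each $t\le k$, so the improvement is strict.

\begin{corollary}\label{cor:regime}
Let $c>1$. If $k+1\ge ce^{1-c}m$, then $\alpha^*<c/(k+1)$. For rational $c$, a $c/(k+1)$-undominated committee of size $k$ can then be found in polynomial time.
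\end{corollary}
\begin{proof}
Put $x=K/c$, $t=\lfloor x\rfloor\le k$, and $y=t+1$, so that $0<y-x\le1$. We have $H_m-H_t\le1/y+\ln(m/y)$ and $\ln(y/x)>1-x/y$. Hence
\begin{align*}
t+x(H_m-H_t)&<y-1+\frac xy+x\ln\frac mx-x\left(1-\frac xy\right)\\
&=x\left(1+\ln\frac mx\right)+\frac{(y-x)(y-x-1)}{y}
\le x\left(1+\ln\frac mx\right).
\end{align*}
The hypothesis says that $m/x\le e^{c-1}$, so the last expression is at most $cx=K$. Thus $(H_m-H_t)/(K-t)<1/x=c/K$. Moreover, the algorithm of Theorem~\ref{thm:harmonic} with $\alpha=1/x$ returns fewer than $K$ alternatives, which we pad to $k$.
\end{proof}

\subsection{An upper bound for large committees}

When $k$ is close to $m$, it is easier to choose the alternatives to \emph{omit}. An omitted alternative is always supported by the voters who rank it first. Any other supporter must have had her own first choice omitted too. We record these interactions as edge weights and look for a set with small weighted degrees.

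\begin{lemma}\label{lem:graph}
Let the unordered pairs of a finite set $Z$ carry nonnegative weights $w(a,b)$ with total $U$. There is a set $X\subseteq Z$ with $|X|\ge(2|Z|-U)/3$ such that $\sum_{b\in X\setminus\{a\}}w(a,b)<1$ for all $a\in X$.
\end{lemma}
\begin{proof}
Repeatedly delete a vertex whose current weighted degree is at least $2$. The remaining set $Z'$, of total weight $U'$, satisfies $2|Z'|-U'\ge2|Z|-U$, and all of its degrees are below $2$.

We find two subsets of $Z'$ with all internal degrees below $1$. First, take a maximum-weight cut of $Z'$. Each vertex has at most half of its degree on its own side, since otherwise moving it would enlarge the cut. The larger side therefore qualifies, and it has at least $|Z'|/2$ vertices. Second, start again from $Z'$ and repeatedly delete a vertex of current degree at least $1$. This leaves at least $|Z'|-U'$ vertices. The larger of the two sets has size at least
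\[
\frac23\cdot\frac{|Z'|}{2}+\frac13\bigl(|Z'|-U'\bigr)=\frac{2|Z'|-U'}{3}.\qedhere
\]
\end{proof}

\begin{theorem}[Upper bound for large committees]\label{thm:large}
For every $\alpha>0$, every election on $m$ alternatives has an $\alpha$-undominated set of size at most $(2m+1/\alpha)/3$. Consequently, for all $1\le k<m$,
\[
\frac1{\alpha^*(m,k)}\ge3(k+1)-2m.
\]
\end{theorem}

\begin{proof}
For each alternative $a$, define its scaled first-place share and its slack by
\begin{equation}\label{eq:slack}
f_a=\frac1\alpha\Pr\nolimits_i[i\text{ ranks }a\text{ first}],\qquad g_a=\max\{0,1-f_a\}.
\end{equation}
Note that $\sum_ag_a\ge m-1/\alpha$. Form a random set $Z$ by including each $a$ independently with probability $z_a=g_a/(1+g_a)$. Only alternatives with $g_a>0$ are included. For distinct $a,b\in Z$, put
\[
u(b,a)=\frac1{\alpha g_a}\Pr\nolimits_i\bigl[i\text{ ranks }b\text{ first, and everything she prefers to }a\text{ lies in }Z\bigr].
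\]
Apply Lemma~\ref{lem:graph} with $w(a,b)=u(a,b)+u(b,a)$ to obtain $X\subseteq Z$, and let $W=C\setminus X$.

\emph{The set $W$ is $\alpha$-undominated.}
Let $a\in X$, and suppose that $a\succ_iW$. Everything that $i$ prefers to $a$ then lies in $X\subseteq Z$. In particular, her first choice is either $a$ or some $b\in X\setminus\{a\}$. Hence
\[
\frac{P(a,W)}{\alpha}\le f_a+g_a\sum_{b\in X\setminus\{a\}}u(b,a)<f_a+g_a=1.
\]

\emph{The set $X$ is large in expectation.}
Suppose there are $n$ voters, and consider one with ranking $a_1\succ\dots\succ a_m$. For each $j\ge2$ with $a_1,\dots,a_j\in Z$, she contributes $1/(\alpha ng_{a_j})$ to the total weight $U$, and she contributes nothing else. Since $z_a/g_a=1-z_a$ whenever $g_a>0$, her expected contribution is at most
\[
\frac1{\alpha n}\sum_{j=2}^m(1-z_{a_j})\prod_{l<j}z_{a_l}
=\frac1{\alpha n}\Bigl(z_{a_1}-\prod_{l=1}^mz_{a_l}\Bigr)\le\frac{z_{a_1}}{\alpha n}.
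\]
Summing over voters gives $\E\,U\le\sum_af_az_a$. Furthermore, $z_a(2-f_a)=g_a$ for every $a$: both sides vanish if $g_a=0$, and otherwise $2-f_a=1+g_a$. Therefore
\[
\E|X|\ge\frac13\sum_az_a(2-f_a)=\frac13\sum_ag_a\ge\frac13\left(m-\frac1\alpha\right).
\]
Some outcome thus has $|W|\le(2m+1/\alpha)/3$. By Lemma~\ref{lem:convert}, $K\le(2m+1/\alpha^*)/3$, which is the second claim.
\end{proof}

\begin{corollary}\label{cor:near}
For all $1\le k<m$, we have $K-2q\le1/\alpha^*\le K-q+2q^2/K$.
\end{corollary}
\begin{proof}
The left inequality is Theorem~\ref{thm:large}. If $q=0$ or $2q>K$, the right one follows from $\alpha^*\ge1/K$. Otherwise, apply Proposition~\ref{prop:lower} with $b=q$ and $h=\lfloor K/(2q)\rfloor$, and use $h+1>K/(2q)$.
\end{proof}

Suppose that $q\ge1$ and $q/K\to0$. The relative excess $K\alpha^*-1$ then lies between $(1-o(1))q/K$ and $(2+o(1))q/K$. For comparison, substitute $j=K-t$ in \eqref{eq:old}. Multiplied by $K$, the expression being minimized becomes
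\[
\left(1+\frac qj\right)\frac{K}{K-j+1}\ge1+\frac qj+\frac{j-1}{K}\ge1+2\sqrt{\frac qK}-\frac1K.
\]
So \eqref{eq:old} allows a relative excess of order $\sqrt{q/K}$, while the true order is $q/K$.

\subsection{The order of the excess}

The harmonic bound grows with $m$. When $m$ is much larger than $k$, we use the recursion of \cite{JMW,SNL,CRW} instead. Let $\theta=2.512\ldots$ be the positive solution of $e^{\theta/2}=1+\theta$, and let $\Gamma=(1+\theta)^2/\theta=4.910\ldots$.

\begin{proposition}\label{prop:general}
For all $1\le k<m$, we have $\alpha^*\le\frac{\Gamma}{k+1}-\frac1m$.
\end{proposition}

The three upper bounds now match the construction up to a constant factor.

\begin{theorem}[Order of the excess]\label{thm:order}
For all $1\le k<m$,
\[
\frac15\left(\frac1{k+1}-\frac1m\right)\le\alpha^*(m,k)-\frac1{k+1}\le5\left(\frac1{k+1}-\frac1m\right).
\]
\end{theorem}
\begin{proof}
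With $\rho=K/m$, the claim reads $(1-\rho)/5\le K\alpha^*-1\le5(1-\rho)$.

For the lower bound, apply Proposition~\ref{prop:lower} with $h=1$ and $b=\min\{q,\lfloor K/2\rfloor\}$. It gives $K\alpha^*-1\ge b/(2K-b)$. If $b=q$, this is at least $q/(2m)=(1-\rho)/2$. Otherwise $b=\lfloor K/2\rfloor\ge K/3$, because $K\ge2$, and so $b/(2K-b)\ge1/5$.

For the upper bound, we consider three ranges. If $\rho\ge4/5$, Theorem~\ref{thm:large} gives
\[
K\alpha^*-1\le\frac{2(1-\rho)}{3\rho-2}\le5(1-\rho).
\]
If $1/5\le\rho\le4/5$, put $c=6-5\rho\in[2,5]$. The function $ce^{1-c}$ is convex on $[2,5]$ and lies below $(6-c)/5$ at both endpoints. Hence $ce^{1-c}\le\rho$, and Corollary~\ref{cor:regime} gives $K\alpha^*<c=1+5(1-\rho)$. If $\rho\le1/5$, Proposition~\ref{prop:general} gives $K\alpha^*<5\le1+5(1-\rho)$.
\end{proof}

When only two alternatives are omitted, the constant can be pinned down.

\begin{proposition}[Two omitted alternatives]\label{prop:exact}
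For every $m\ge3$, we have $\alpha^*(m,m-2)\le\frac2{m-1}-\frac1m$, with equality if $m$ is odd.
\end{proposition}

\section{Numerical comparison}\label{sec:numbers}

Table~\ref{tab:compare} lists shares of seats that guarantee a given level of stability. Corollary~\ref{cor:regime} requires a smaller share than \cite{ZMB} for every $c>1$, because $e^{(c-1)/2}>(c+1)/2$. Theorem~\ref{thm:large} is the better of our two bounds when $c$ is close to $1$.

\begin{table}[ht]
\centering
\caption{Values of $(k+1)/m$ that suffice for $\alpha^*\le c/(k+1)$, rounded up. The best entry of each column is in bold.}
\label{tab:compare}
\begin{tabular}{llcccccc}
\toprule
&Share&$c=1.1$&$c=1.5$&$c=2$&$c=3$&$c=4$&$c=4.5$\\\midrule
Zilberstein et al.~\cite{ZMB}&$4c/(c+1)^2$&0.998&0.960&0.889&0.750&0.640&0.596\\
Corollary~\ref{cor:regime}&$ce^{1-c}$&0.996&0.910&\textbf{0.736}&\textbf{0.407}&\textbf{0.200}&\textbf{0.136}\\
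Theorem~\ref{thm:large}&$2c/(3c-1)$&\textbf{0.957}&\textbf{0.858}&0.800&0.750&0.728&0.720\\
\bottomrule
\end{tabular}
\end{table}

Proposition~\ref{prop:exact} gives the values $2/3$, $3/10$ and $4/21$ for $(m,k)=(3,1)$, $(5,3)$ and $(7,5)$. These agree with the solver outputs $0.667$, $0.300$ and $0.190$ in \cite[Table~2]{ZMB}.

\section{Conclusions}

Seating challengers one at a time turns the ratio $(m-t)/(t+1)$ in \eqref{eq:old} into a harmonic sum. Treating first choices separately removes the square-root loss for large committees. As a result, the excess of $\alpha^*$ over $1/(k+1)$ is now known up to a constant factor for all $m$ and $k$.

The constants remain open. Can Theorem~\ref{thm:large} be strengthened to $1/\alpha^*\ge K-q$? By Corollary~\ref{cor:near}, the coefficient of $q$ could not be lowered further. What is the smallest share of seats that guarantees $2/(k+1)$? We have shown only that it is at most $2/e$. Finally, our results do not lower the constant $4.910\ldots$ when $m$ is unrestricted, and they do not decide whether four members always suffice for a Condorcet winning set.

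\appendix
\section{Proofs deferred from Section~\ref{sec:bounds}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Take $b$ disjoint blocks of alternatives, each identified with $\mathbb Z_{2h+1}$, and $K-2hb$ further \emph{solo} alternatives. This uses $K+b\le m$ alternatives. For each block, each $a$ in that block, and each $j\in\{1,\dots,h\}$, create one voter who ranks $a$ first and $a+j$ second. For each solo alternative, create $h+1$ voters who rank it first. Complete all rankings arbitrarily. The number of voters is
\[
n=bh(2h+1)+(K-2hb)(h+1)=K(h+1)-bh.
\]

A set containing every solo alternative and at least $2h$ members of every block has size at least $K$. So a committee of size $k$ omits a solo alternative or two members of one block. An omitted solo alternative has at least $h+1$ supporters. Two omitted members of one block can be written as $a$ and $a+j$ with $1\le j\le h$. Then $a+j$ is supported by the $h$ voters who rank it first and by the voter whose ranking begins $a\succ a+j$. In both cases some outsider has support at least $(h+1)/n=\bigl(K-bh/(h+1)\bigr)^{-1}$.
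\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

We use the following result of Song, Nguyen and Lin~\cite{SNL}, in the form proved in \cite[Lemma~1]{CRW}. The parameter $t$ there is our $1-\tau$.

\begin{lemma}\label{lem:lindahl}
For every election and every $\tau\in[0,1]$, there is a probability distribution $D$ on $C$ such that every $a\in C$ satisfies $\Pr_i\bigl[D(\{b\mid b\succeq_ia\})<\tau\bigr]\le\tau$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Put $\lambda=1+\theta$, so that $e^{-\theta}=\lambda^{-2}$ and $\Gamma=\lambda^2/\theta=\lambda+\lambda/\theta$. Define
\[
F(\alpha)=m\bigl(1-e^{-\lambda/(\alpha m)}\bigr)+\frac{\lambda}{\theta\alpha}\le\frac\Gamma\alpha.
\]
We show by induction on the number of voters that, for every $\alpha>0$, there is an $\alpha$-undominated set of size at most $F(\alpha)$. For $\alpha>1$ the empty set works, so assume that $\alpha\le1$.

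Take $D$ from Lemma~\ref{lem:lindahl} with $\tau=\theta\alpha/\lambda$. Let $p_i$ be voter $i$'s most preferred alternative with $D(\{b\mid b\succeq_ip_i\})\ge\tau$. Then $\Pr_i[a\succ_ip_i]\le\tau$ for every $a$. Form $R$ by including each $a$ independently with probability $1-e^{-\lambda D(a)/\alpha}$. By concavity, $\E|R|\le m(1-e^{-\lambda/(\alpha m)})$.

Call voter $i$ \emph{uncovered} if $p_i\succ_iR$, and let $u$ be the fraction of uncovered voters. Each voter is uncovered with probability at most $e^{-\lambda\tau/\alpha}=\lambda^{-2}$. Since $\Gamma/\lambda=\lambda/\theta$, some outcome satisfies
\[
|R|+\frac{\Gamma\lambda u}{\alpha}\le F(\alpha).
\]
As $F(\alpha)\le\Gamma/\alpha$, this outcome has $u\le1/\lambda<1$. If $u=0$, as must happen when there is one voter, then $P(a,R)\le\tau<\alpha$ for all $a$ and we are done.

Otherwise, apply the induction hypothesis to the uncovered voters with threshold $\alpha/(\lambda u)$. It gives a set $R'$ of size at most $\Gamma\lambda u/\alpha$. A covered voter $i$ who prefers $a$ to $R$ has $a\succ_ip_i$. Hence every $a$ satisfies
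\[
P(a,R\cup R')<\tau+u\cdot\frac{\alpha}{\lambda u}=\alpha,
\]
which completes the induction.

Lemma~\ref{lem:convert} now gives $K\le F(\alpha^*)$. Put $y=1/(\alpha^*m)$. If $y>1/2$, then $\alpha^*+1/m<3/m<\Gamma/K$, as required. Suppose that $y\le1/2$. The inequality $1-e^{-x}\le2x/(2+x)$, valid for $x\ge0$, yields
\[
\frac Km\le\frac{2\lambda y}{2+\lambda y}+\frac{\lambda y}{\theta}=\Gamma y\,\frac{2+y}{2+\lambda y}.
\]
Since $\theta>5/2$, it follows that
\[
\frac{\Gamma m}{K}\ge\frac1y+\frac{\theta}{2+y}\ge\alpha^*m+1.
\]
Dividing by $m$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Let $\alpha=\alpha^*(m,m-2)$, take the election of Lemma~\ref{lem:convert}, and define $f_a$ and $g_a$ by \eqref{eq:slack}. Let $v(b,a)$ be the fraction of voters who rank $b$ first and $a$ second, divided by $\alpha$.

For each pair of alternatives, at least one of the two has support at least $\alpha$ against the committee omitting that pair. Choose such an alternative $a$, call the other $b$, and orient the pair as $b\to a$. Then $f_a+v(b,a)\ge1$, so $v(b,a)\ge g_a$. Every $b$ with $g_b>0$ therefore satisfies
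\[
g_b+\sum_{a:\,b\to a}g_a\le g_b+f_b=1.
\]
Multiply by $g_b$, sum over $b$, and put $G=\sum_ag_a$. Each unordered pair is counted once, so by the Cauchy--Schwarz inequality,
\[
G\ge\sum_bg_b^2+\sum_{\{a,b\}}g_ag_b=\frac12\Bigl(G^2+\sum_bg_b^2\Bigr)\ge\frac{m+1}{2m}\,G^2.
\]
Thus $m-1/\alpha\le G\le2m/(m+1)$, which gives
\[
\alpha\le\frac{m+1}{m(m-1)}=\frac2{m-1}-\frac1m.
\]
For odd $m$, Proposition~\ref{prop:lower} with $b=1$ and $h=(m-1)/2$ gives the reverse inequality.
\end{proof}

\end{document}
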